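\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\Uniq}{\mathrm{Uniq}}
\newcommand{\Syn}{\mathrm{Syn}}
\newcommand{\Co}{\mathrm{Co}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ant}{\mathrm{ant}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\rem}{\medskip\noindent\underline{\textit{Remark}:} }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{desideratum}{Desideratum}
\newtheorem{definition}{Definition}
\newtheorem{proc}{Procedure}

\title{Information-theoretic signatures of causality\\ without persistent relevance or collider amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
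\maketitle

\begin{abstract}
Partial Information Decomposition (PID) splits the information that two sources carry about a target into redundant, unique and synergistic parts. Chiang, Liu, Peach and Barahona related these parts to neighbors and colliders in Bayesian networks and hypergraphs, under two assumptions called persistent relevance and collider amplification. We remove both assumptions for almost all parameters. For one explicit PID, which is non-negative, monotone and continuous, we give exact graphical criteria for positive unique information, synergy and redundancy. They hold in every Bayesian network or hypergraph with finite state spaces, outside the zero set of a nonzero polynomial, and they allow hidden variables and selection. In particular, a variable has unique information about a target relative to a set of variables exactly when no subset of that set separates the two. This identifies neighbors, colliders and the Markov equivalence class. We also show that some restriction on both the parameters and the measure is necessary. No non-negative monotone PID identifies neighbors in all faithful networks. For binary networks, a non-negative monotone PID that ignores independent noise, as the standard ones do, can identify neighbors almost everywhere if and only if the graph is a union of disjoint stars in which no center has both two parents and a child.
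\end{abstract}

\section{Introduction}

A causal graph says which variables act directly on which. Dependence alone does not reveal this, because it also travels along indirect paths. Dependence given all other variables does not reveal it either, because conditioning on a common effect couples its causes. Constraint-based methods therefore compare many conditioning sets \citep{sgs}. It is natural to ask whether a single information-theoretic quantity can recognize a direct link.

Partial Information Decomposition \citep{wb} suggests a candidate: the information about a target that one variable has and the rest of the system lacks. \citet{chiang} showed that, in a faithful Bayesian network, this unique information is positive exactly for the parents and children of the target (their Theorem~2). They extended the result to Bayesian hypergraphs and related synergy to colliders. That non-neighbors have no unique information follows from two natural desiderata, non-negativity and monotonicity. That neighbors do have some is obtained from an assumption, \emph{persistent relevance}, which says that a source that stays dependent on the target under every conditioning set has positive unique information. For a neighbor in a faithful network, this is the desired conclusion itself. Positive synergy at colliders likewise rests on an assumed inequality, \emph{collider amplification}. This leaves open whether any PID has the proposed signatures in typical networks.

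We show that one does. The two desiderata single out a least and a greatest redundancy measure, and we use their average. The difficulty is that a PID sees the rest of the system as one variable with unlabeled states. Monotonicity then forces unique information to vanish whenever \emph{any function} of the rest makes source and target independent, whereas faithfulness controls only the functions that select coordinates. Our main technical result is that, for generic parameters, if no subset of a set of variables separates two vertices, then no event defined by those variables makes the two independent.

The paper makes four contributions. (i) We prove graphical criteria for unique information, synergy and redundancy that need neither assumption and allow hidden variables and selection (Theorem~\ref{thm:main}). (ii) We derive signatures of neighbors, co-parents and colliders in Bayesian networks, and of adjacency in maximal ancestral graphs. (iii) We show that unique information determines the Markov equivalence class of a Bayesian hypergraph. (iv) We determine exactly which edges of a binary network can be detected almost everywhere by a noise-invariant PID (Theorem~\ref{thm:limit}). For the standard measures, persistent relevance fails on a set of positive measure in every binary network that contains a triangle or a path on four vertices.

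\section{Preliminaries}

\subsection{Partial Information Decomposition}

All random variables take finitely many values. A \emph{redundancy measure} is a real function $\Red(X,Y;T)$ of the joint law of two sources $X,Y$ and a target $T$. It is symmetric in the sources and is unchanged by relabeling states or dropping states of probability zero. The other atoms are
\[
\Uniq(X\backslash Y;T)=I(X;T)-\Red(X,Y;T),\qquad
\Syn(X,Y;T)=I(X;T\mid Y)-\Uniq(X\backslash Y;T),
\]
together with $\Uniq(Y\backslash X;T)$. Thus $\Red-\Syn$ equals the co-information
\[
\Co(X,Y;T)=I(X;T)-I(X;T\mid Y),
\]
which is symmetric in $X$ and $Y$. A superscript on $\Red$ is inherited by the other atoms.

\subsection{Bayesian network}

Let $V$ be a finite set. For $v\in V$, the variable $X_v$ has a state space $\mathcal X_v$ with at least two elements. For $R\subseteq V$, the supervariable $X_R=(X_v)_{v\in R}$ has state space $\mathcal X_R$. A Bayesian network over a directed acyclic graph (DAG) is a distribution $\Prob(x)=\prod_v\Prob(x_v\mid x_{\pa(v)})$. We treat it as a special case of the following model.

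\subsection{Bayesian hypergraph}\label{sec:bh}

We follow \citet{javidian}. A directed hyperedge $\varepsilon$ consists of a tail and a nonempty head, which are disjoint subsets of $V$. The \emph{shadow} $G$ of a directed hypergraph has an arrow from each tail vertex to each head vertex of a hyperedge, and an undirected edge between any two vertices of the same head (co-heads). We assume that the hypergraph is acyclic, meaning that $G$ is a chain graph. That is, the connected components of the undirected part of $G$, called \emph{chain components}, can be ordered so that each arrow leads to a strictly later component. Adjacency always refers to $G$.

Give each hyperedge a positive potential $\psi_\varepsilon$ depending on its vertices, and each vertex a positive potential $\psi_v$. Let $\theta$ list the values of all potentials, and let $\Theta$ be the open orthant of such vectors. The model is
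\begin{equation}\label{eq:model}
\Prob_\theta(x)=\prod_{\tau}\frac{1}{Z_\tau(x_{\pa(\tau)})}\prod_{v\in\tau}\psi_v(x_v)\prod_{\varepsilon:\ \mathrm{head}(\varepsilon)\subseteq\tau}\psi_\varepsilon(x_\varepsilon).
\end{equation}
Here $\tau$ ranges over chain components, $\pa(\tau)$ is the set of vertices with a child in $\tau$, and $Z_\tau$ makes the factor of $\tau$ sum to one over $x_\tau$. Hyperedges with tail $\pa(v)$ and head $\{v\}$ give all positive Bayesian networks over a DAG. In that case the conditional probability tables may serve as parameters instead, with no change to the proofs.

A statement holds for \emph{generic} $\theta$ if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set whose complement has Lebesgue measure zero.

A vertex $u$ is \emph{anterior} to $v$ if there is a path from $u$ to $v$, possibly trivial, whose edges are undirected or point towards $v$. Let $\ant(W)$ be the set of vertices anterior to some vertex of $W$. The \emph{moral graph} $M(W)$ is the undirected graph on $\ant(W)$ in which two vertices are joined if they are adjacent in $G$ or have children in a common chain component contained in $\ant(W)$. For disjoint $A,B,C$, we say that $C$ \emph{separates} $A$ from $B$ if every path from $A$ to $B$ in $M(A\cup B\cup C)$ meets $C$. For DAGs this is d-separation \citep{lauritzen}. The \emph{Markov blanket} $\MB(i)$ is the set of neighbors of $i$ in $M(V)$.

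Separation implies $X_A\indep X_B\mid X_C$ for every $\theta$. Indeed, the marginal of \eqref{eq:model} on $\ant(W)$ is the product over the components in $\ant(W)$, and each potential or normalizer in it depends on a complete subset of $M(W)$. We refer to this as the Markov property.

\section{Generic PID Signatures of Causal Structures}

We first construct the measure and state the general criterion. We then specialize to networks and hypergraphs, and finally examine the limits of other measures. All proofs are in Appendix~\ref{app:proofs}. We adopt the first two desiderata of \citet{chiang}.

\begin{desideratum}[Non-negativity]\label{des:1}
All four atoms are non-negative.
\end{desideratum}

\begin{desideratum}[Monotonicity]\label{des:2}
$\Uniq(X\backslash (Y,K);T)\le \Uniq(X\backslash Y;T)$ for every further variable $K$.
\end{desideratum}

A measure satisfying both is \emph{admissible}. We omit their third desideratum, which is incompatible with the first (Appendix~\ref{app:d3}). Define
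\begin{gather*}
\Red^-(X,Y;T)=\max_{f,g}\ \Co\big(f(X),g(Y);T\big),\qquad
\Red^+(X,Y;T)=\min\{I(X;T),I(Y;T)\},\\
\Red^*=\tfrac12\big(\Red^-+\Red^+\big).
\end{gather*}
The maximum is over all functions on the two state spaces. Only the partitions that they induce matter, so it is a finite maximum. The measure $\Red^+$ is the minimum mutual information of \citet{barrett}. None of these measures refers to a graph or to the coordinates of a supervariable.

\begin{theorem}[Extreme measures]\label{thm:extreme}
The measures $\Red^-$, $\Red^+$ and $\Red^*$ are admissible and continuous in the joint law. Every admissible measure satisfies $\Red^-\le\Red\le\Red^+$, and hence
\begin{align}
\Uniq(X\backslash Y;T)&\le\Uniq^-(X\backslash Y;T)=\min_{f,g}\Big\{I\big(X;T\mid f(X)\big)+I\big(f(X);T\mid g(Y)\big)\Big\},\label{eq:uniq}\\
\Syn(X,Y;T)&\le\Syn^+(X,Y;T)=\min\{I(X;T\mid Y),\,I(Y;T\mid X)\}.\label{eq:syn}
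\end{align}
Moreover, $\Uniq^*\ge\frac12\Uniq^-$, $\Syn^*\ge\frac12\Syn^+$ and $\Red^*\ge\frac12\Red^+$.
\end{theorem}
\noindent\emph{Proof.} Given in Appendix~\ref{pf:extreme}.

\medskip
An atom of $\Red^*$ therefore vanishes only if it vanishes for every admissible measure. In particular, a distribution that satisfies persistent relevance for some admissible measure satisfies it for $\Red^*$, so nothing is lost by fixing this measure. We can now state the main result.

\begin{theorem}[Graphical criteria for PID atoms]\label{thm:main}
Fix a Bayesian network or hypergraph structure and finite state spaces. For generic $\theta$, the following holds for all distinct $i,k\in V$, all disjoint $R,S\subseteq V\setminus\{i,k\}$ and all $x_S\in\mathcal X_S$, with atoms computed under $\Prob_\theta(\,\cdot\mid X_S=x_S)$:
\begin{enumerate}[label=(\roman*)]
\item $\Uniq^*(X_k\backslash X_R;X_i)>0$ iff no set $C$ with $S\subseteq C\subseteq S\cup R$ separates $i$ from $k$.
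\item $\Syn^*(X_k,X_R;X_i)>0$ iff $S\cup R$ does not separate $i$ from $k$ and $S\cup\{k\}$ does not separate $i$ from $R$.
\item $\Red^*(X_k,X_R;X_i)>0$ iff $S$ separates $i$ neither from $k$ nor from $R$.
\end{enumerate}
When a graphical condition fails, the corresponding atom is zero for every $\theta$ and every admissible measure.
\end{theorem}
\noindent\emph{Proof.} Given in Appendix~\ref{pf:main}.

\medskip
The set $S$ describes selection of a subpopulation, and variables outside $\{i,k\}\cup R\cup S$ may be hidden. Taking $S=\emptyset$ in (i) turns persistent relevance into a theorem: for generic $\theta$, if $I(X_k;X_i\mid X_C)>0$ for all $C\subseteq R$, then $\Uniq^*(X_k\backslash X_R;X_i)>0$.

\rem If $\Red$ is admissible and $0<\lambda\le1$, then $(1-\lambda)\Red+\lambda\Red^*$ is admissible and its atoms are at least $\lambda$ times those of $\Red^*$. Theorem~\ref{thm:main} therefore holds for it too. Any admissible measure can thus be given these signatures by changing it by at most $\lambda H(T)$.

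\subsection{PID signatures in Bayesian networks}

\subsubsection{Neighbors and unique information}

Suppose that $V$ is split into observed variables $O$, hidden variables, and selection variables $S$. Two vertices $i,k\in O$ are adjacent in the associated \emph{maximal ancestral graph} when no set $S\cup C$ with $C\subseteq O\setminus\{i,k\}$ d-separates them \citep{rs}.

\begin{theorem}[Neighbors]\label{thm:nb}
In a Bayesian network with generic $\theta$:
\begin{enumerate}[label=(\roman*)]
\item If $\MB(i)\setminus\{k\}\subseteq R\subseteq V\setminus\{i,k\}$, then $\Uniq^*(X_k\backslash X_R;X_i)>0$ iff $k$ is a parent or child of $i$.
\item For $i,k\in O$ and given $X_S=x_S$, we have $\Uniq^*(X_k\backslash X_{O\setminus\{i,k\}};X_i)>0$ iff $i$ and $k$ are adjacent in the maximal ancestral graph.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} Given in Appendix~\ref{pf:cor}.

\medskip
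With $R=V\setminus\{i,k\}$, part (i) is the conclusion of Theorem~2 of \citet{chiang}, now without persistent relevance. With the smallest $R$, it uses only the target and its Markov blanket.

\subsubsection{Co-parents and colliders}

\begin{theorem}[Co-parents and colliders]\label{thm:col}
In a Bayesian network with generic $\theta$:
\begin{enumerate}[label=(\roman*)]
\item If $i\to j\leftarrow k$, then $\Syn^*(X_k,X_j;X_i)>0$.
\item Non-adjacent vertices $i,k$ have a common child iff $\Syn^*(X_k,X_{V\setminus\{i,k\}};X_i)>0$.
\item If $i,k$ are non-adjacent and both adjacent to $j$, then $i\to j\leftarrow k$ iff
$\Uniq^*(X_k\backslash X_{\MB(i)\setminus\{j,k\}};X_i)=0$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} Given in Appendix~\ref{pf:cor}.

\medskip
Part (i) is the synergy signature in Theorem~3 of \citet{chiang}, now without collider amplification. That three-variable signature also occurs for vertices that are not co-parents (Appendix~\ref{app:three}). Parts (ii) and (iii) give exact characterizations, and they lead to the following procedure.

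\begin{proc}[Discovery from PID signatures]\leavevmode
\begin{enumerate}
\item \textbf{Blankets.} For each $i$, put $k$ in $\MB(i)$ when the unique information or the synergy of $X_k$ relative to $X_{V\setminus\{i,k\}}$ is positive for the target $X_i$.
\item \textbf{Neighbors.} Within each blanket, find the neighbors by Theorem~\ref{thm:nb}(i).
\item \textbf{Orientation.} Find the unshielded colliders by Theorem~\ref{thm:col}(iii), and apply the orientation rules of \citet{meekb}.
\end{enumerate}
\end{proc}
The skeleton and the unshielded colliders determine the Markov equivalence class \citep{vp}, so the procedure returns this class for generic $\theta$.

\rem By Theorem~\ref{thm:main}(i), an inclusion-minimal $R$ with zero unique information yields a separating set $S\cup R$. One is found by trying to delete each observed variable once. With hidden variables, $O(|O|^3)$ evaluations of $\Uniq^*$ thus give the skeleton and separating sets that the orientation rules of the FCI algorithm take as input \citep{sgs,zhang}.

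\subsection{PID signatures in Bayesian hypergraphs}

In a chain graph, the role of unshielded colliders is played by \emph{complexes}: induced paths of the form $i\to c_1-\cdots-c_m\leftarrow k$ with $m\ge1$. For any induced path $\gamma$ from $i$ to $k$ with at least one interior vertex, put
\[
U(\gamma)=\Uniq^*\big(X_k\backslash X_{\MB(i)\setminus\gamma};X_i\big).
\]

\begin{theorem}[Hypergraph signatures]\label{thm:hyp}
In a Bayesian hypergraph with generic $\theta$:
\begin{enumerate}[label=(\roman*)]
\item If $\MB(i)\setminus\{k\}\subseteq R\subseteq V\setminus\{i,k\}$, then $\Uniq^*(X_k\backslash X_R;X_i)>0$ iff $k$ is a parent, child or co-head of $i$.
\item If $i,k$ are in the tail and $j$ is in the head of a hyperedge, then $\Syn^*(X_k,X_j;X_i)>0$.
\item Non-adjacent vertices $i,k$ have children in a common chain component iff $\Syn^*(X_k,X_{V\setminus\{i,k\}};X_i)>0$.
\item An induced path $\gamma$ with an interior vertex is a complex iff $U(\gamma)=0$ and $U(\gamma')>0$ for every proper subpath $\gamma'$ with an interior vertex.
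\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} Given in Appendix~\ref{pf:cor}.

\medskip
Parts (i) and (ii) give the conclusions of Theorems~4 and~6 of \citet{chiang} without their assumptions. Two Bayesian hypergraphs are Markov equivalent when their shadows have the same adjacencies and complexes \citep{frydenberg,javidian}. Parts (i) and (iv) therefore recover the Markov equivalence class.

\rem For generic parameters, synergy does not distinguish co-tails from other parents of the same vertex, because $Z_\tau$ couples all of them. Take two hyperedges with tails $\{1,2\}$ and $\{3,4\}$ and common head $\{5\}$. Since $X_1\indep X_3$, every admissible measure has $\Syn(X_3,X_5;X_1)=I(X_3;X_1\mid X_5)$. This is generically positive by Theorem~\ref{thm:main}(ii). Distributions in which the two tails stay independent given $X_5$, such as the partial collider of \citet{chiang}, are not generic for \eqref{eq:model}.

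\subsection{PID signatures for noise-invariant measures}

We now ask whether a familiar measure could replace $\Red^*$.

\begin{definition}[Noise invariance]
A measure is \emph{noise-invariant} if $\Red(X,(Y,N);T)=\Red(X,Y;T)$ whenever $N$ is independent of $(X,Y,T)$.
\end{definition}

The measure of \citet{wb}, the minimum mutual information, and the measure of \citet{broja} are admissible and noise-invariant; for the monotonicity of the last, see \citet{rauh14}.

\begin{definition}[Exposed edge]
An edge $i\to k$ of a DAG is \emph{exposed} if $i$ is the only neighbor of $k$, or if $k$ is the only neighbor of $i$ and $k$ does not have both a second parent and a child.
\end{definition}

\begin{theorem}[Limits of other measures]\label{thm:limit}
Consider a DAG with binary variables. For an edge $i\to k$, let $R=V\setminus\{i,k\}$, and call $\Uniq(X_k\backslash X_R;X_i)$ and $\Uniq(X_i\backslash X_R;X_k)$ the unique informations of the edge.
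\begin{enumerate}[label=(\roman*)]
\item There is an admissible noise-invariant measure, independent of the DAG, for which both unique informations of an exposed edge are positive at every $\theta\in\Theta$ with $I(X_i;X_k)>0$.
\item If the edge is not exposed, there is a nonempty open subset of $\Theta$ on which both vanish for every admissible noise-invariant measure.
\end{enumerate}
Hence some admissible noise-invariant measure identifies neighbors for almost every $\theta$ iff each connected component of the DAG is a star whose center has at most one parent or no child.

Moreover, there is a positive faithful Bayesian network with finite state spaces in which both unique informations of an edge vanish for every admissible measure.
\end{theorem}
\noindent\emph{Proof.} Given in Appendix~\ref{pf:limit}.

\medskip
Thus no admissible measure satisfying Theorem~\ref{thm:main} is noise-invariant, and in particular $\Red^*$ is not. The last statement shows that ``generic'' cannot be replaced by ``faithful'' for any admissible measure.

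\section{Related Works}

The closest work is \citet{chiang}. The proposed signatures, the use of supervariables, the two desiderata and the argument that separation forces zero unique information are theirs. \citet{hourican} apply a similar source-versus-remainder decomposition to symptom data.

The pointwise bounds on a non-negative redundancy were noted by \citet{gk}. Obtaining an extreme measure by maximizing co-information is the method of \citet{broja}, and \citet{vansanten} write several measures in this form. We maximize over functions of the sources; \citet{rauh17} enforce a different monotonicity by maximizing over functions of the target. \citet{vansanten} also study the Hi-Fi method, whose unique contribution is the minimum of $I(X_k;X_i\mid X_C)$ over $C\subseteq R$. Under faithfulness that minimum detects adjacency directly. It depends on how $X_R$ is split into coordinates, so it is not an atom of a bivariate PID with source $X_R$.

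Minimizing conditional mutual information over channels applied to the conditioning variable gives the intrinsic information of \citet{mw}, which bounds the unique information of Bertschinger et al.\ from above \citep{rauh19}. It is known that such a channel can destroy a dependence \citep{mw,gw}. Theorem~\ref{thm:limit} determines the edges at which this happens on an open set of parameters. Its compactness step follows \citet{crw}.

Faithfulness is generic for Bayesian networks \citep{meeka,boeken} and for discrete chain graphs \citep{pena}, where completeness of separation is due to \citet{sb}. We use Meek's reduction to a single witness for each polynomial, and the weak transitivity of independence through a binary variable \citep{pearl}. Those results concern conditioning on sets of variables. Lemma~\ref{lem:event} below treats conditioning on arbitrary events, and it does so inside the smaller hypergraph models.

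\section{Discussion}

For a suitable PID, the correspondence between information atoms and causal roles holds in almost every finite Bayesian network and hypergraph, and it extends to hidden variables and selection. For the standard measures it fails on open sets, except possibly in certain unions of stars. A zero unique information computed with one of those measures is therefore not sufficient grounds for deleting an edge.

Our results are about population distributions. On fixed state spaces, the atoms of $\Red^*$ change by $O(\delta\log(1/\delta))$ when the law moves by $\delta$ in total variation. Thresholding their plug-in estimates from $n$ independent samples at $n^{-1/3}$ is thus almost surely correct for all large $n$. We give no uniform sample bound, and evaluating $\Red^-$ by enumerating partitions is feasible only for small blankets. We recover Markov equivalence classes, not individual hyperedges. We have not treated continuous variables or the unique information of a supervariable, and the classification in Theorem~\ref{thm:limit} is proved only for binary variables.

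\appendix

\section{Additional Information}

\subsection{Synergy cannot be monotone}\label{app:d3}

Desideratum~3 of \citet{chiang} requires, among other things, that enlarging a source never decrease synergy. Let $X,Y$ be independent fair bits and $T=X\oplus Y$. Non-negativity forces $\Syn(X,Y;T)=1$ bit. Let $K$ be $Y$ flipped independently with probability $1/4$. Then non-negativity also gives
\[
\Syn((X,K),Y;T)\le I(Y;T\mid X,K)=H(Y\mid K)<1 .
\]
So no non-negative measure satisfies that desideratum. Their results on unique information do not use it, but the converse directions of their Theorems~3 and~5 do.

\subsection{Three-variable synergy does not characterize co-parents}\label{app:three}

Take a faithful network $i\to j\leftarrow b\leftarrow k$ and any non-negative measure. Since $X_i\indep(X_b,X_k)$,
\begin{gather*}
\Uniq(X_k\backslash(X_j,X_b);X_i)=0,\qquad \Uniq(X_j\backslash(X_b,X_k);X_i)=I(X_j;X_i)>0,\\
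\Syn(X_k,X_j;X_i)=I(X_k;X_i\mid X_j)>0 .
\end{gather*}
These are the informational conditions in Theorems~3 and~5 of \citet{chiang}, yet $i$ and $k$ have no common child.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:extreme}}\label{pf:extreme}

Desideratum~\ref{des:1} is equivalent to $\max\{0,\Co\}\le\Red\le\Red^+$. Since $(g(Y),Y)$ is a relabeling of $Y$ and $\Red$ is symmetric, Desideratum~\ref{des:2} is equivalent to
\begin{equation}\label{eq:mono}
\Red(f(X),g(Y);T)\le\Red(X,Y;T)\quad\text{for all } f,g .
\end{equation}
We have $\Co\le\Red^+$, and $\Red^+$ satisfies \eqref{eq:mono} by data processing. So $\Red^+$ is admissible.

Constant functions give $\Red^-\ge0$, and identity functions give $\Red^-\ge\Co$. For any admissible measure and any $f,g$,
\[
\Co(f(X),g(Y);T)\le\Red(f(X),g(Y);T)\le\Red(X,Y;T).
\]
Hence $\Red^-\le\Red$, and in particular $\Red^-\le\Red^+$. Composing functions shows that $\Red^-$ satisfies \eqref{eq:mono}. So $\Red^-$ is admissible, and so is the average $\Red^*$. Both $\Red^-$ and $\Red^+$ are extrema of finitely many continuous functions, which gives continuity.

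The formula in \eqref{eq:uniq} follows from $I(X;T)-I(f(X);T)=I(X;T\mid f(X))$, and the one in \eqref{eq:syn} from $\Syn^+=\Red^+-\Co$. Finally, each atom of $\Red^*$ is the average of the corresponding atoms of $\Red^-$ and $\Red^+$, both of which are non-negative. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

We first prove a dependence lemma for binary models with pairwise potentials. We then transfer it to the model \eqref{eq:model} and deduce the theorem.

\paragraph{Treks and valleys.}
Call a path $u\to c_1-\cdots-c_m\leftarrow v$ with $m\ge1$ a \emph{valley}. Call a path a \emph{trek} if it has a vertex, called a \emph{top}, such that every edge of the path is undirected or points away from the top. Each vertex of a trek is anterior to one of its ends. A path that contains no valley is a trek. Indeed, reading along such a path, no forward arrow precedes a backward arrow, and a vertex after all backward arrows and before all forward arrows is a top.

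\paragraph{The binary model.}
For a chain graph $G$ on $V$, let $\mathcal B(G)$ be the set of distributions on $\{0,1\}^V$ of the form
\[
P(x)=\prod_\tau\frac{e^{\Phi_\tau(x)}}{\sum_{y_\tau}e^{\Phi_\tau(y_\tau,x_{\pa(\tau)})}},\qquad
\Phi_\tau(x)=\sum_{v\in\tau}h_vx_v+\sum_{uv}J_{uv}x_ux_v .
\]
The last sum is over undirected edges in $\tau$ and arrows into $\tau$, and $h,J$ are arbitrary real parameters.

If every $\Phi_\tau$ is multiplied by $\beta\to\infty$, each conditional law tends to the uniform law on the maximizers of $\Phi_\tau$. Such limits lie in the closure of $\mathcal B(G)$. Terms depending only on $x_{\pa(\tau)}$ may be added to $\Phi_\tau$ without changing $P$. We may therefore give any edge $uv$ the term $-(x_u-x_v)^2$; we call this \emph{copying} along the edge. We \emph{freeze} an isolated vertex $v$ at $0$ by giving it the term $-x_v$.

Fix $F\subseteq V$ and a function $w:\{0,1\}^V\to[0,\infty)$ that depends only on $x_F$ and has $w(0)>0$. For $W\subseteq V$ and $s\in(0,\infty)^W$, define
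\[
\mu_{P,s}(x)=P(x)\,w(x)\prod_{v\in W}s_v^{x_v}.
\]
For distinct $a,b$, let $\Delta_{ab}(P,s)$ be the determinant of the $2\times2$ marginal table of $\mu_{P,s}$ on $(x_a,x_b)$. For $P\in\mathcal B(G)$, it is a positive multiple of $\Cov(X_a,X_b)$ under the normalized measure. Write $a\sim b$ \emph{in} $(G,W)$ if $\Delta_{ab}(P,s)\ne0$ for some $P\in\mathcal B(G)$ and some $s\in(0,\infty)^W$. By continuity, it suffices to find such a $P$ in the closure of $\mathcal B(G)$. We need three facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{If $G'$ is obtained from $G$ by deleting edges, then $a\sim b$ in $(G',W)$ implies $a\sim b$ in $(G,W)$.}

Setting $J=0$ on the deleted edges shows that $\mathcal B(G')\subseteq\mathcal B(G)$. If a component splits, its normalizer splits into the corresponding product.

\item \emph{If the chain component of $u$ has no parents, then $\sim$ is the same in $(G,W)$ and in $(G,W\cup\{u\})$.}

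The normalizer of that component does not depend on $x$. So $s_u^{x_u}$ can be absorbed into $e^{h_ux_u}$, at the cost of multiplying $\mu$ by a positive constant.

\item \emph{If $a,b,c$ are distinct, $b\in W$, $a\sim b$ and $b\sim c$, then $a\sim c$.}

The determinants are real-analytic in $(h,J,s)$ on a connected domain. So there is a point where $\Delta_{ab}$ and $\Delta_{bc}$ are both nonzero. Suppose that $\Delta_{ac}$ vanishes identically, and vary only $s_b$ from this point. The table on $(x_a,x_c)$ is $A_0+s_bA_1$, where the two terms come from $x_b=0$ and $x_b=1$. Its determinant is zero for all $s_b>0$, so $\det A_0=\det A_1=0$. Thus $X_a\indep X_c\mid X_b$ under the normalized measure at the chosen point. Since $X_b$ is binary, conditional expectations given $X_b$ are affine in it, and
\[
\Cov(X_a,X_c)=\frac{\Cov(X_a,X_b)\,\Cov(X_b,X_c)}{\mathrm{Var}(X_b)}\ne0 .
\]
This is a contradiction.
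\end{enumerate}

\begin{lemma}\label{lem:key}
Let $a,b\in W$ be distinct. If the moral graph $M(W)$ of $G$ has a path from $a$ to $b$ with no vertex in $F$, then $a\sim b$ in $(G,W)$.
\end{lemma}

\begin{proof}
We use strong induction on the length of a shortest such path $\pi$, simultaneously for all $G,W,a,b$. Call an edge of $\pi$ \emph{virtual} if it is not an edge of $G$. Removing the virtual edges splits $\pi$ into \emph{segments}, which are paths of $G$, possibly single vertices. No segment contains a valley, since the ends of the valley would be joined in $M(W)$ and $\pi$ could be shortened. So every segment is a trek.

\smallskip
\textbf{Case 1: there is no virtual edge.} Keep only the edges of $\pi$, copy along them, and freeze all other vertices. In the limit, all vertices of $\pi$ equal one fair bit and the rest are $0$. Since $\pi$ avoids $F$, the table on $(x_a,x_b)$ at $s\equiv1$ is $w(0)/2$ times the identity matrix. By (F1), $a\sim b$.

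\smallskip
\textbf{Case 2: there is a virtual edge.} For each virtual edge, choose a \emph{host}: a chain component in $\ant(W)$ in which both of its ends have a child. Order the chain components so that all arrows point forward, and let $\tau$ be the earliest host. Call a vertex \emph{early} if its component precedes $\tau$.

Let $uv$ be a virtual edge hosted by $\tau$, with $u$ before $v$ on $\pi$. Let $p$ be a top of the segment ending at $u$, and $q$ a top of the segment starting at $v$. Write $\pi_p$ and $\pi_q$ for the subpaths from $p$ to $u$ and from $q$ to $v$. They are disjoint. Their vertices are anterior to a parent of $\tau$, so they are early.

Form $G'$ from $G$ by deleting every edge between early vertices that is not on $\pi$. Put $W'=W\cup\{p,q\}$.

\smallskip
\emph{Step 1: the chain components of $p$ and $q$ in $G'$ have no parents.} The component of $p$ is the maximal undirected subpath through $p$ of its segment. An arrow of $G'$ into this component joins two early vertices, so it lies on the same segment. It would then point towards the top $p$, which is impossible. The same argument applies to $q$.

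\smallskip
\emph{Step 2: $\pi$ is a path in the moral graph $M(W')$ of $G'$.} Each host is $\tau$ or later. It is therefore still a chain component of $G'$, with the same incoming arrows. A path that makes it anterior to $W$ contains no early vertex, so this path survives as well. Each end of a segment is $a$, $b$ or a parent of a host, and is thus anterior to $W$ in $G'$. The segments survive, and each of their vertices is anterior to an end. Hence all vertices and edges of $\pi$ belong to the new moral graph.

The subpaths of $\pi$ from $a$ to $p$ and from $q$ to $b$ are shorter than $\pi$. By induction, in $(G',W')$ we have $a\sim p$ unless $a=p$, and $q\sim b$ unless $q=b$.

\smallskip
\emph{Step 3: $p\sim q$ in $(G',W')$.} Choose arrows $u\to c$ and $v\to c'$ with $c,c'\in\tau$, where $c=c'$ is allowed. Since $\tau\subseteq\ant(W)$, there is a path $\rho$, possibly trivial, from $\tau$ to some $z\in W$ whose edges are undirected or point towards $z$. We may assume that only its first vertex is in $\tau$. Let $D$ be the union of $\tau$ and the vertices of $\rho$. No vertex of $D$ is early, so $D$ is disjoint from $\pi_p$ and $\pi_q$.

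Keep only the edges of $\pi_p$, $\pi_q$ and $\rho$, the two chosen arrows, and the undirected edges of $\tau$. All of these are in $G'$. Copy along $\pi_p$, $\pi_q$ and $\rho$, freeze all vertices outside $\pi_p\cup\pi_q\cup D$, and set
\[
\Phi_\tau(x)=2x_ux_c+2x_vx_{c'}-3x_c-10\sum_{\text{edges }rr'\text{ in }\tau}(x_r-x_{r'})^2 .
\]
Since $\tau$ is connected, a non-constant $x_\tau$ has $\Phi_\tau\le4-10<0$. The all-zero state has $\Phi_\tau=0$, and the all-one state has $\Phi_\tau=2x_u+2x_v-3$. So the unique maximizer has all coordinates equal to $x_ux_v$.

In the limit, $X_p$ and $X_q$ are independent fair bits copied along $\pi_p$ and $\pi_q$, every vertex of $D$ equals $X_pX_q$, and all other vertices are $0$. Set every coordinate of $s$ other than $s_z$ to $1$. Since $\pi_p$ and $\pi_q$ avoid $F$, the table on $(x_p,x_q)$ is
\[
\frac14\begin{pmatrix}w(0)&w(0)\\ w(0)&s_z\,w(\mathbf 1_D)\end{pmatrix},
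\]
where $\mathbf 1_D$ is the indicator vector of $D$. Its determinant is $w(0)\big(s_zw(\mathbf 1_D)-w(0)\big)/16$, which is nonzero for small $s_z>0$. By (F1), $p\sim q$ in $(G',W')$.

\smallskip
At most two applications of (F3), through $p$ and $q$, now give $a\sim b$ in $(G',W')$. By Step~1 and (F2), this holds in $(G',W)$. By (F1), it holds in $(G,W)$.
\end{proof}

\begin{lemma}[Conditioning on an event]\label{lem:event}
In the model \eqref{eq:model}, let $K,R,S$ be disjoint subsets of $V\setminus\{i\}$. Suppose that $M(\{i\}\cup K\cup S)$ has a path from $i$ to $K$ that avoids $R\cup S$. Let $E\subseteq\mathcal X_R$ be nonempty, let $x_S\in\mathcal X_S$, and let $f_k$ be a non-constant function on $\mathcal X_k$ for each $k\in K$. Then, for generic $\theta$, the variables $X_i$ and $(f_k(X_k))_{k\in K}$ are dependent given the event $\{X_R\in E,\ X_S=x_S\}$.
\end{lemma}

\begin{proof}
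Consider the joint table of the two variables restricted to the event. Independence means that all its $2\times2$ minors vanish. These minors are polynomials in $\Prob_\theta$, hence rational functions of $\theta$. It suffices to show that they do not all vanish identically. Suppose that they do. They then vanish on the closure of the model.

Fix $x^*\in E$, and label two states of each variable $0$ and $1$. For $r\in R$, let $0$ be $x^*_r$. For $v\in S$, let $0$ be the $v$-coordinate of $x_S$. For $k\in K$, choose two states with different values of $f_k$. The remaining choices are arbitrary.

With this labeling, every $P\in\mathcal B(G)$ lies in the closure of the model. To see this, place each factor $e^{J_{uv}x_ux_v}$, extended by $1$ off the labeled states, in the potential of a hyperedge that produces the edge $uv$ of the shadow. Let $\psi_v$ be $e^{h_vx_v}$ on the labeled states and $\eta$ elsewhere. Then $\Prob_\theta\to P$ as $\eta\to0$.

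Let $F=R\cup S$ and $W=\{i\}\cup K\cup S$, and let $w$ be the indicator of the event, restricted to $\{0,1\}^V$. Then $w$ depends only on $x_F$, and $w(0)=1$. Each $f_k$ is injective on the labeled states. Hence $X_i\indep X_K$ under the normalization of $Pw$, for every $P\in\mathcal B(G)$. Multiplying by $\prod_{v\in W}s_v^{x_v}$ preserves this independence: on the support of $w$ the factors with $v\in S$ equal $1$, and the others form a function of $x_i$ times a function of $x_K$. So $i\sim k$ fails in $(G,W)$ for every $k\in K$, contradicting Lemma~\ref{lem:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All information quantities below are computed given $X_S=x_S$.

Suppose that some $C$ with $S\subseteq C\subseteq S\cup R$ separates $i$ from $k$. In \eqref{eq:uniq}, take $f$ to be the identity and $g(X_R)=X_{C\setminus S}$. By the Markov property, the unique information is zero for every $\theta$ and every admissible measure. If the condition in (ii) or (iii) fails, the Markov property gives $\Syn^+=0$ or $\Red^+=0$, respectively. This proves the last sentence of the theorem.

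For the converses, note that Lemma~\ref{lem:event} has finitely many instances, up to relabeling the values of the $f_k$. For generic $\theta$ all their conclusions hold at once. Fix such a $\theta$.

The instances with $R=\emptyset$ and identity functions show the following: if a set $C$ does not separate $i$ from $K$, then $X_i$ and $X_K$ are dependent given each value of $X_C$. The conditions in (ii) and (iii) therefore imply $\Syn^+>0$ and $\Red^+>0$, respectively. By Theorem~\ref{thm:extreme}, $\Syn^*>0$ and $\Red^*>0$, respectively.

Now assume the condition in (i). Put $A=\ant(\{i,k\}\cup S)$ and $C=S\cup(R\cap A)$. Then $C$ does not separate $i$ from $k$, and $\ant(\{i,k\}\cup C)=A$. So $M(\{i,k\}\cup S)$ has a path from $i$ to $k$ that avoids $C$. This path lies in $A$, so it avoids all of $R\cup S$. Thus Lemma~\ref{lem:event} applies with $K=\{k\}$.

Consider any $f,g$ in \eqref{eq:uniq}. If $f$ is not constant, take $E$ to be a nonempty fiber of $g$. This event has positive probability, so $I(f(X_k);X_i\mid g(X_R))>0$. If $f$ is constant, the lemma with $E=\mathcal X_R$ and the identity function gives $I(X_k;X_i\mid f(X_k))=I(X_k;X_i)>0$. The minimum in \eqref{eq:uniq} is over finitely many partitions, so $\Uniq^->0$. Hence $\Uniq^*\ge\frac12\Uniq^->0$.
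\end{proof}

\subsection{Proof of Theorems~\ref{thm:nb}, \ref{thm:col} and~\ref{thm:hyp}}\label{pf:cor}

Theorem~\ref{thm:nb}(ii) is Theorem~\ref{thm:main}(i) with $R=O\setminus\{i,k\}$. In a DAG all chain components are single vertices, so the other parts of Theorems~\ref{thm:nb} and~\ref{thm:col} are special cases of Theorem~\ref{thm:hyp}. We prove the latter, using Theorem~\ref{thm:main} with $S=\emptyset$.

Let $i,k$ be non-adjacent. A chain component in which both have a child comes after the components of both, so it is not in $\ant(\{i,k\})$. Hence $i$ and $k$ are not joined in $M(\{i,k\})$. Let $C_{ik}$ be the set of neighbors of $i$ in that graph. Then
\[
C_{ik}\subseteq\big(\MB(i)\setminus\{k\}\big)\cap\ant(\{i,k\}).
\]
In particular $M(\{i,k\}\cup C_{ik})=M(\{i,k\})$, and $C_{ik}$ separates $i$ from $k$.

(i) Adjacent vertices are separated by no set. Non-adjacent vertices are separated by $C_{ik}\subseteq R$. Apply Theorem~\ref{thm:main}(i).

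(ii) In $M(\{i,j,k\})$, the vertex $i$ is joined to both $j$ and $k$. Apply Theorem~\ref{thm:main}(ii) with $R=\{j\}$.

(iii) Let $R=V\setminus\{i,k\}$. This set fails to separate $i$ from $k$ exactly when they are joined in $M(V)$, that is, when they have children in a common chain component. In that case $i$ has a child in $R$, so $\{k\}$ does not separate $i$ from $R$. Apply Theorem~\ref{thm:main}(ii).

(iv) Let $\gamma$ have ends $i$ and $k$. If $\gamma$ is a trek, it is a path in $M(\{i,k\}\cup C)$ for every $C$. No set disjoint from $\gamma$ can then separate its ends, so $U(\gamma)>0$. If $\gamma$ is a complex, its interior lies outside $\ant(\{i,k\})$. Then $C_{ik}\subseteq\MB(i)\setminus\gamma$, so $U(\gamma)=0$.

Proper subpaths of a complex are treks, so a complex has the stated signature. Conversely, if $\gamma$ has the signature, it is not a trek and so contains a valley $\gamma'$. This valley is induced, hence a complex, and $U(\gamma')=0$. The signature then forces $\gamma'=\gamma$. \qed

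\subsection{Proof of Theorem~\ref{thm:limit}}\label{pf:limit}

\textbf{Part (i).} Define $\Red^\circ(X,Y;T)=\sup\Co(X',Y';T)$, where $X'$ and $Y'$ are obtained from $X$ and $Y$ through channels with finite outputs and independent randomness. It is admissible by data processing, just as $\Red^-$ is. It is noise-invariant because a channel applied to $(Y,N)$ amounts to a channel applied to $Y$.

The supremum is attained. With the first channel fixed, $I(X';T\mid Y')$ is the average over $y'$ of a function of the posterior $\Prob(Y=\cdot\mid Y'=y')$. By Carath\'eodory's theorem, this average and the mean posterior can both be reproduced by reweighting at most $|\mathcal Y|+1$ of the posteriors. So $|\mathcal Y|+1$ outputs suffice. By symmetry, $|\mathcal X|+1$ outputs then suffice for the first channel, and compactness applies.

Suppose that $X$ is binary, $I(X;T)>0$ and $\Uniq^\circ(X\backslash Y;T)=0$. As in \eqref{eq:uniq}, the optimal channels satisfy $X\indep T\mid X'$ and $X'\indep T\mid Y'$. If an output $x'$ were possible from both values $x$, then $\Prob(T\mid x)=\Prob(T\mid x,x')=\Prob(T\mid x')$ for both, contradicting $I(X;T)>0$. So $X$ is a function of $X'$, and $X\indep T\mid Y'$.

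It remains to show that, for an exposed edge with $I(X_i;X_k)>0$, no channel output $Y'$ of $X_R$ satisfies $X_i\indep X_k\mid Y'$. There are three cases.
\begin{itemize}
\item If $i$ is the only neighbor of $k$, then $X_k\indep X_R\mid X_i$. Hence $\Prob(x_i,x_k,y')=\Prob(x_i,x_k)\,\Prob(y'\mid x_i)$. Since $\Prob_\theta$ is positive, the last factor is positive for every possible output $y'$. So the table in $(x_i,x_k)$ remains nonsingular.
\item If $k$ is the only neighbor of $i$ and has no second parent, then $X_i\indep X_R\mid X_k$. The same argument applies with $i$ and $k$ exchanged.
\item If $k$ is the only neighbor of $i$ and has no child, then $X_i\indep X_R$. Hence $I(X_i;X_k\mid Y')=I(X_i;X_k,Y')\ge I(X_i;X_k)>0$.
\end{itemize}

\textbf{Part (ii).} Code all states as $\pm1$, and write $T=X_i$ and $X=X_k$. We first find a positive distribution that factorizes over the DAG and in which $(T,X)$ is uniform, together with a $\pm1$-valued channel output $Z$ of $X_R$ such that
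\[
\mathbb E[Z\mid T,X]=\alpha T+\beta X,\qquad\alpha,\beta>0 .
\]
Since the edge is not exposed, one of the following cases occurs. In each, the variables not mentioned are independent fair signs.
\begin{itemize}
\item There are distinct $a,b\in R$ adjacent to $i$ and $k$, respectively. Take
$\Prob(t,x,x_a,x_b)=\frac1{16}(1+\frac12tx_a)(1+\frac12xx_b)$,
which factorizes for either direction of these two edges. Let $Z$ be $X_a$ or $X_b$ according to a fair coin. Then $\alpha=\beta=\frac14$.
\item Some $a$ is adjacent to both $i$ and $k$. Take $\Prob(t,x,x_a)=\frac18(1+\frac14x_a(t+x))$, which factorizes because the three vertices form a triangle. Let $Z=X_a$. Then $\alpha=\beta=\frac14$.
\item The vertex $k$ has a second parent $a$ and a child $b$. Take
$\Prob(t,x,x_a,x_b)=\frac1{16}(1+\frac12tx_ax)(1+\frac12xx_b)$.
Let $Z$ be $X_aX_b$ or $X_b$ according to a fair coin. Then $\alpha=\frac18$ and $\beta=\frac14$.
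\end{itemize}
In every case $\Prob(t,x\mid Z=z)=\frac14(1+z(\alpha t+\beta x))$, so $\Cov(T,X\mid Z=z)=-\alpha\beta$ for both $z$.

Now add $\delta tx/2$ to the conditional table of $X$ given its parents, which include $T$. For small $\delta>0$, the table stays positive and both conditional covariances stay negative, while $\Cov(T,X)=\delta$. With the channel from $X_R$ to $Z$ held fixed, the inequalities
\[
\Cov(T,X)>0,\qquad\Cov(T,X\mid Z=1)<0,\qquad\Cov(T,X\mid Z=-1)<0
\]
therefore define a nonempty open set $\Omega\subseteq\Theta$. They describe an instance of Simpson's paradox.

Fix $\theta\in\Omega$. Let $B_z$ be the table $\Prob_\theta(T=\cdot\,,X=\cdot\,,Z=z)$, and let $B=B_1+B_{-1}$. Then $\det B_z<0<\det B$. By the intermediate value theorem, there are $\lambda_z>0$ with $\det(B_z+\lambda_zB)=0$. Pass $Z$ through the channel
\[
\Prob(Z'=z\mid Z=y)=\frac{\mathbf 1\{y=z\}+\lambda_z}{1+\lambda_1+\lambda_{-1}} .
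\]
The table of $(T,X)$ on $\{Z'=z\}$ is proportional to $B_z+\lambda_zB$, so $T\indep X\mid Z'$.

We can write $Z'=g(X_R,N)$, where $N$ is a finite variable independent of $X_V$; for example, let $N$ list one independent output for each possible input. By \eqref{eq:uniq}, every admissible measure has
\begin{equation}\label{eq:kill}
\Uniq\big(X\backslash(X_R,N);T\big)=\Uniq\big(T\backslash(X_R,N);X\big)=0 .
\end{equation}
For a noise-invariant measure we may drop $N$, which proves (ii).

\textbf{The graph condition.} Non-neighbors have zero unique information for every admissible measure, because they can be separated. By (i), (ii) and generic faithfulness, identification almost everywhere is therefore possible exactly when all edges are exposed. In that case each edge has an end of degree one, so each connected component is a star, possibly a single vertex. In a star, all edges are exposed unless the center has at least two parents and a child.

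\textbf{The faithful counterexample.} Take any DAG with an edge that is not exposed. Almost all parameters of a discrete Bayesian network are faithful \citep{meeka}, so we may choose a faithful $\theta\in\Omega$. Adjoin $N$ as an isolated vertex, with its support as state space. The enlarged network is positive and faithful. By \eqref{eq:kill}, both unique informations of the edge $i\to k$ vanish in it for every admissible measure. \qed

\end{document}
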